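# Beyond Competitive Ratios: Instance-Optimal Online Matching with Quadratic Costs and Unknown Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic online matching, $n$ requests are drawn independently from a distribution $\mu$, and each must be assigned on arrival to a different one of $n$ servers. When the cost of a match is a distance, recent work shows that a constant multiple of the hindsight cost can be achieved without knowing $\mu$. For squared distances, which arise whenever matches are scored by inner products, no policy has such a guarantee. The natural benchmark is then the best online policy that knows $\mu$, whose cost is defined by a dynamic program of exponential size.

We determine this cost, up to a universal constant, for every metric space, every set of servers and every $\mu$. It is the hindsight cost plus $\sum_{k\le n}\mathbb E\,W_2^2(\mu_k,\mu)$, where $\mu_k$ is the empirical measure of $k$ samples. A polynomial-time policy attains it with no knowledge of $\mu$, no prior samples and no tuning. The main step is a lower bound that converts any online policy into a bound on empirical Wasserstein distances.

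For the $p$-th power of a distance, we also show that the optimal competitive ratio is $\Theta(1)$ for $p<2$, $\Theta(\log n)$ for $p=2$ and $\Theta(n^{p/2-1})$ for $p>2$. For every $p$, not knowing $\mu$ costs only a constant factor on every instance. For inner-product rewards, a curvature condition gives the optimal regret for each user distribution, including its logarithmic factors.

## 1 Introduction

When a platform hands out a limited stock to users who arrive one at a time, how close can it come to the best allocation rule while it is still learning who these users are? Every decision consumes an item that a later user might have preferred. Early decisions are made with little data, and late decisions with little choice.

We study the standard model of this problem. Servers $s_1,\dots,s_n$ are given in a Polish metric space $(\mathcal X,d)$, and servers sharing a location are treated as distinct. Fix $p\ge1$. Requests $X_1,\dots,X_n$ are drawn independently from a law $\mu$ with finite $p$-th moment. A *policy* assigns $X_t$ to an unused server $S_t$, using only $X_1,\dots,X_t$ and its own randomness. Its cost and the two benchmarks are

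$$
\mathrm{Cost}=\mathbb E\sum_{t=1}^n d(X_t,S_t)^p,\qquad
\mathrm{OPT}=\mathbb E\min_{\pi\in\mathfrak S_n}\sum_{t=1}^n d(X_t,s_{\pi(t)})^p,\qquad
\mathrm{VAL}=\inf_{\text{policies}}\mathrm{Cost}.
$$

The infimum includes policies designed for the true $\mu$, with unlimited computation. Clearly $\mathrm{OPT}\le\mathrm{VAL}$. We call a policy *prior-free* if it does not depend on $\mu$.

**The Difficulty with Squared Distances.** For $p=1$, Gupta et al. (2019) asked whether a cost of $O(\mathrm{OPT})$ is achievable in every metric space. The answer is now known to be yes, even for prior-free policies (Harada, 2026; Fan and Kang, 2026). In learning applications, however, users and items are often feature vectors, and a match earns their inner product (Chen et al., 2023). Since each item is used once, maximizing the total reward amounts to minimizing the total *squared* distance. The guarantee for $p=1$ then fails, already on the unit interval.

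> *How far from hindsight can the best online policy be when the cost is a power of a distance?*

**Beyond the Hindsight Benchmark.** Once the worst-case ratio is unbounded, attaining it says little about a given instance. A policy that loses a logarithmic factor against hindsight may be optimal on one distribution and wasteful on another. Comparing with $\mathrm{VAL}$ separates these cases.

> *Is there a prior-free policy whose cost is within a constant factor of $\mathrm{VAL}$ on every instance?*

We answer both questions.

### 1.1 Where Learning Curves Enter Online Matching

Let $\mu_k$ be the empirical measure of $k$ draws from $\mu$, and let $W_p$ be the Wasserstein distance. The error $W_p(\mu_k,\mu)$ affects a policy in two ways. After $k$ requests, it measures how well $\mu$ has been learned. When $k$ requests remain, it measures how far they will deviate from $\mu$. This leads to the area under the learning curve,

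$$
\mathcal A_n=\sum_{k=1}^n\mathbb E\,W_p^p(\mu_k,\mu).
$$

The servers left for the last $k$ requests are fixed before these requests arrive. Every policy therefore pays at least $2^{-p}k\,\mathbb E W_p^p(\mu_k,\mu)$ for them. This bounds $\mathrm{VAL}$ below by the largest dyadic block of $\mathcal A_n$, which can be smaller than the sum by a factor $\log n$. For quadratic costs this loss occurs in the most basic examples. Our task is to show that the blocks add up.

### 1.2 Contributions Overview

- *The value of the best policy.* For $1\le p\le2$, we prove
$$\mathrm{VAL}\asymp\mathrm{OPT}+\mathcal A_n \tag{1}$$
with universal constants, and an efficient prior-free policy attains this value (Theorem 7). There is no assumption on dimension, density or the placement of the servers.

- *Optimal competitive ratios.* We determine the order of the best ratio against $\mathrm{OPT}$ for every $p\ge1$. It is the same for known and unknown distributions (Corollary 8).

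- *Learning for every exponent.* For every $p\ge1$, a prior-free policy has cost at most $C_p\mathrm{VAL}$ on every instance (Theorem 9).

- *Inner-product rewards.* Under a curvature condition, the optimal regret has the order of $\mathcal A_n$ for each user distribution. It is $\Theta(\log n)$ on the unit interval and $\Theta(\log^2n)$ on the unit square (Corollary 10).

We prove (1) only for $p\le2$, and the policy of Theorem 9 that matches $\mathrm{VAL}$ solves a dynamic program. We have not optimized constants.

### 1.3 Related Work

**Metric costs.** Gupta et al. (2019) introduced Fair-Bias, which keeps the set of free servers uniformly distributed, and proved a ratio of $O((\log\log\log n)^2)$. Harada (2026) transferred its guarantee to unknown distributions. Constant ratios were then obtained by Fan and Kang (2026), by Fakcharoenphol et al. (2026), and in arXiv:2612.12210, where the ratio is $11$ for a known distribution. The case $p=1$ of our two questions is thus settled by these papers. They compare with $\mathrm{OPT}$, which does not have the order of $\mathrm{VAL}$ when $p=2$.

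**Power costs and inner products.** Derman et al. (1972) found the optimal policy for products of real numbers. Kanoria (2022), Chen et al. (2023) and Yang and Yu (2026) study Euclidean models. The closest work is that of Chen et al., whose policy matches the current request jointly with simulated future requests. They identify the optimal exponent of $n$ for uniform laws and in the worst case over classes of distributions. To our knowledge, no earlier result determines the optimal quadratic cost for each distribution.

**The optimal online benchmark.** Papadimitriou et al. (2021) approximate the best online policy for maximum-weight matching. Logarithmic regret lower bounds are known for allocation problems with finitely many resource types (Bray, 2025). Our lower bound allows an arbitrary space of types.

**Transport with the new point included.** Ndiaye (2025) includes a test point in an empirical transport problem, so that its label has an exactly known law. Related devices appear in Hartline et al. (2011) and Kesselheim et al. (2013). We combine this construction with the independence of successive conformal ranks (Vovk et al., 2005) and the invariant of Fair-Bias. We do not claim the idea of re-solving with past requests as new.

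**Tools for the lower bound.** Repeated halving comes from discrepancy theory (Matoušek, 1999). Conditioning on request counts to bound a matching cost appears in Gupta et al. (2019). Comparing large and small perturbations in Wasserstein distance is in the spirit of Peyre (2018). Forward and backward martingales are used as in Lyons and Zheng (1988) and Naor et al. (2006).

## 2 From Hindsight to Online Decisions: the Univariate Case

Throughout, $c$ and $C$ are positive universal constants, while $c_p$ and $C_p$ depend only on $p$. Their values may change from line to line.

### 2.1 A Logarithmic Gap on the Interval

Let $\mu$ be uniform on $[0,1]$ and let $s_j=(j-\frac12)/n$. The sorted matching moves no request by more than $1/(2n)$ plus the Kolmogorov distance between $\mu_n$ and $\mu$. By the Dvoretzky–Kiefer–Wolfowitz inequality, that distance exceeds $x$ with probability at most $2e^{-2nx^2}$. Hence

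$$
\mathrm{OPT}\le C_p\,n^{1-p/2}. \tag{2}
$$

Now take $p=2$ and any policy, and put $u_t=X_t-S_t$. The sum of the $u_t$ differs from the sum of the $X_t$ by a constant, and $u_t$ is independent of $X_j$ for $j>t$. Therefore $\sum_{t\ge j}\operatorname{Cov}(u_t,X_j)=1/12$. The inequalities of Bessel and Cauchy–Schwarz give

$$
\sum_t\mathbb E u_t^2\ \ge\ 12\sum_j\sum_{t\ge j}\operatorname{Cov}(u_t,X_j)^2\ \ge\ \frac1{12}\sum_{k=1}^n\frac1k .
$$

Hindsight pays a constant, while every policy pays at least $c\log n$.

### 2.2 Why This Calculation Is Not Enough

The calculation follows one linear statistic. A general metric space has no such statistic, and on the unit square the linear statistics miss a factor $\log n$.

Nor can we prove (1) one step at a time. Put half of the servers at each of two points, with $\mu$ uniform on these points. The policy that matches on the spot whenever it can is optimal even in hindsight, and it typically pays nothing before the last $O(\sqrt n)$ steps. A general lower bound must allow a policy to postpone its costs in this way.

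## 3 Optimal Transport and Sequential Labels

### 3.1 Notation

Write $W=W_p$ and $\|Z\|=(\mathbb E|Z|^p)^{1/p}$. For a set $F$ of servers, $\bar F$ is the uniform law on their locations. Let $\sigma$ be this law for all the servers, and $\sigma_k$ this law for a uniformly random set of $k$ servers. Put

$$
a_k=\|W(\mu_k,\mu)\|,\qquad b=\|W(\mu_n,\sigma)\|=(\mathrm{OPT}/n)^{1/p}.
$$

Thus $\mathcal A_n=\sum_{k\le n}a_k^p$. We use freely that $W$ is a metric and that $W^p$ is jointly convex.

**Lemma 1 (Elementary Comparisons).** *The sequence $a_k$ is nonincreasing. Moreover, $W(\mu,\sigma)\le b$, and $\|W(\sigma_k,\mu)\|\le a_k+b$ for $k\le n$.*

### 3.2 Augmented Transport

We want to give each request a nearby server label with a prescribed law. A plan fitted to past requests would achieve this law only approximately. Including the current request in the fit makes it exact.

**Definition (Sequential labels).** At time $t$, let $\nu_t$ be a law on $[n]=\{1,\dots,n\}$ determined by the previous labels $J_{<t}=(J_1,\dots,J_{t-1})$. Let $\mu_t$ be the empirical measure of $X_1,\dots,X_t$. Choose an optimal plan $P_t$ between $\mu_t$ and $\nu_t$ for the cost $d(x,s_j)^p$, by a fixed measurable rule that depends only on these two measures. Draw $J_t$ from $P_t(\,\cdot\mid X_t)$.

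**Proposition 2 (Exact Law of the Labels).** *Given $(J_{<t},\mu_t)$, the pair $(X_t,J_t)$ has law $P_t$. In particular, $J_t$ has law $\nu_t$ given $J_{<t}$. This remains true if any other cost is used to choose the plans.*

### 3.3 The Re-solving Policy

The *re-solving policy* takes $\nu_t$ uniform on the free servers and assigns $X_t$ to server $J_t$. It is prior-free, and step $t$ solves one transportation problem of size $t\times(n+1-t)$.

**Proposition 3 (Cost of Re-solving).** *For every $p\ge1$, the re-solving policy satisfies*
$$\mathrm{Cost}^{1/p}\le\mathrm{OPT}^{1/p}+2\mathcal A_n^{1/p}.$$

## 4 The Value of the Best Online Policy

We now bound $\mathcal A_n$ by the cost of an arbitrary policy. We first reduce sampling error to the cost of correcting bounded perturbations of $\mu$. We then use the policy to correct them.

### 4.1 Halving a Sample

A *$k$-splitting* of $\mu$ is a family of probability measures $\lambda_i^\pm$ such that

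$$
\mu=\frac1{2k}\sum_{i=1}^k(\lambda_i^++\lambda_i^-).
$$

A sign vector $\varepsilon\in\{\pm1\}^k$ keeps one member of each pair, which gives the law $\lambda_\varepsilon=k^{-1}\sum_i\lambda_i^{\varepsilon_i}$. With $\varepsilon$ uniform, define

$$
h_k=\sup_{k\text{-splittings}}\|W(\lambda_\varepsilon,\mu)\| .
$$

A sample of size $2k$ induces a splitting through its optimal plan to $\mu$. Discarding one point from each pair leaves a sample of size $k$.

**Lemma 4 (Halving).** *For every $k\ge1$, we have $a_k\le a_{2k}+h_k$.*

### 4.2 From a Matching to a Transport Bound

A *block of size $K$* consists of independent requests $X_1,\dots,X_K$ with law $\mu$, a random set $F$ of $K$ servers independent of them, and an enumeration $S_1,\dots,S_K$ of $F$. The enumeration may depend on all the requests. The last $K$ steps of a policy form a block. So does the hindsight matching, with $K=n$. Define

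$$
\ell_t=\|d(X_t,S_t)\|,\qquad
U=\Big(\frac1K\sum_{t=1}^K\ell_t^p\Big)^{1/p},\qquad
H=\frac1K\sum_{t=1}^K\ell_t .
$$

Always $H\le U$, and $H$ is much smaller when a few steps carry most of the cost. This distinction accounts for postponement.

Fix a $k$-splitting, and condition on which member of each pair produced more requests. This tilts the law of every request by about $\sqrt{k/K}$ and leaves the law of $F$ unchanged. The block thus provides a transport between opposite tilts, passing through the servers. Repeating it about $\sqrt{K/k}$ times corrects a perturbation of constant size. Each repetition uses a random step of the block, so the accumulated length is governed by $H$, up to a martingale error.

**Lemma 5 (Amplification).** *Consider a block of size $K\ge k$, and put $r=K/k$. For every $p\ge1$,*
$$h_k\le12p\sqrt r\,U .$$
*If $p\le2$, then also*
$$h_k\le24\,r^{1/(2p)}U+12\sqrt r\,H .$$

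Applying the two lemmas at successive scales gives the central estimate.

**Proposition 6 (Sampling Error Bounded by a Block).** *For every block of size $K\ge k$ and every $p\ge1$,*
$$a_k\le Cp\,(K/k)^{1/2}\,U. \tag{3}$$
*If $p\le2$, then also*
$$a_k\le C\,(K/k)^{1/(2p)}\,U+C\,(K/k)^{1/2}\,H. \tag{4}$$

For the hindsight matching we have $U=b$, so (3) becomes

$$
a_k\le Cp\sqrt{n/k}\;b\qquad(1\le k\le n). \tag{5}
$$

### 4.3 Instance Optimality

For an online policy we may choose $K$ separately for each $k$. Taking $K$ near $\sqrt{kn}$ makes the contributions of the first term of (4) geometrically summable. Hardy's inequality controls those of the second term.

**Theorem 7 (Value of the Best Policy).** *There is a universal constant $c>0$ with the following property. For every $p\in[1,2]$, every Polish metric space, every set of $n$ servers and every $\mu$ with finite $p$-th moment,*

$$
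c\,(\mathrm{OPT}+\mathcal A_n)\ \le\ \mathrm{VAL}\ \le\ \mathrm{Cost}(\text{re-solving})\ \le\ 8\,(\mathrm{OPT}+\mathcal A_n).
$$

Knowledge of $\mu$ and unlimited computation therefore improve on re-solving by at most a universal factor. The servers influence the order of $\mathrm{VAL}$ only through $\mathrm{OPT}$.

### 4.4 Competitive Ratios

Define

$$
R_p(n)=\frac1n\sum_{k=1}^n\Big(\frac nk\Big)^{p/2}.
$$

For fixed $p$, this has order $1$ if $p<2$, order $\log n$ if $p=2$, and order $n^{p/2-1}$ if $p>2$.

**Corollary 8 (Optimal Ratio for Every Exponent).** *Let $p\ge1$. On every instance, the re-solving policy has cost at most $C_pR_p(n)\,\mathrm{OPT}$. On the instance of Section 2.1, every policy has cost at least $c_pR_p(n)\,\mathrm{OPT}$, even if it knows $\mu$.*

Up to constants, the unit interval is thus the hardest metric space for every exponent.

## 5 Learning for Every Exponent

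For $p>2$ we can compete with $\mathrm{VAL}$ without a formula for it. If every $\nu_t$ is uniform on $[n]$, Proposition 2 turns the unknown requests into exactly independent uniform labels. Any policy $\mathcal B$ designed for the known law $\sigma$ can be run on these labels, with no need for robustness to estimation error.

The early labels may lie far from their requests. At that stage most servers are free, so we use nearest servers instead. Put $g=\lceil3^p\rceil$ and $n_0=\lfloor n/g\rfloor$. The *two-phase policy* proceeds as follows.

1. At every time $t$, compute $J_t$ with $\nu_t$ uniform on $[n]$. Submit $s_{J_t}$ to a simulated copy of $\mathcal B$, and record its answer $S_t^0$.
2. For $t\le n_0$, assign $X_t$ to a nearest free server.
3. After step $n_0$, let $F$ be the set of free servers and $F^0$ the set still free in the simulation. Fix a minimum-cost bijection $\Gamma:F^0\to F$. For $t>n_0$, assign $X_t$ to $\Gamma(S_t^0)$.

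**Theorem 9 (The Price of an Unknown Distribution).** *Let $p\ge1$, and let $B$ be the cost of $\mathcal B$ when requests have law $\sigma$. For every $\mu$, the two-phase policy satisfies*
$$\mathrm{Cost}^{1/p}\le2B^{1/p}+C_p\,\mathrm{OPT}^{1/p}.$$
*If $\mathcal B$ is optimal for $\sigma$, then the two-phase policy is prior-free and $\mathrm{Cost}\le C_p\mathrm{VAL}$ for every $\mu$.*

## 6 Inner-Product Rewards

We now turn to the feature-based model of Chen et al. (2023). Users have law $\mu$ on $\mathbb R^D$, with finite second moment. The $n$ items are drawn in advance from another law, independently of each other and of the users. A match earns $\langle x,s\rangle$.

We assume that the item law is $(\nabla\varphi)_\sharp\mu$, where $\varphi$ is $\alpha$-strongly convex and $\beta$-smooth. This is the usual curvature condition on the optimal transport map. Equal user and item laws correspond to $\alpha=\beta=1$. Regret is measured against the population optimum:

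$$
\mathrm{Reg}=n\int\langle x,\nabla\varphi(x)\rangle\,d\mu(x)-\mathbb E\sum_{t=1}^n\langle X_t,S_t\rangle .
$$

**Corollary 10 (Optimal Regret for Each Distribution).** *Take $p=2$. Every policy, even one that knows $\mu$ and $\varphi$, has $\mathrm{Reg}\ge c\,\alpha\,\mathcal A_n$. The re-solving policy, which knows neither, has $\mathrm{Reg}\le2\beta\,\mathcal A_n$.*

The constants do not depend on $D$. For the uniform law on $[0,1]^D$, the error $\mathbb EW_2^2(\mu_k,\mu)$ has order $1/k$ for $D=1$, order $\log(2k)/k$ for $D=2$, and order $k^{-2/D}$ for fixed $D\ge3$ (Ajtai et al., 1984; see Ambrosio et al., 2019). The optimal regret is therefore, respectively,

$$
\Theta(\log n),\qquad\Theta(\log^2n),\qquad\Theta(n^{1-2/D}).
$$

## References

- Ajtai, M., Komlós, J., and Tusnády, G. (1984). On optimal matchings. *Combinatorica*, 4.
- Ambrosio, L., Stra, F., and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173.
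- arXiv:2612.12210 (2026). A constant-competitive algorithm for stochastic online metric matching.
- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36.
- Bray, R. (2025). Logarithmic regret in multisecretary and online linear programs with continuous valuations. *Operations Research*.
- Caragiannis, I., Filos-Ratsikas, A., Frederiksen, S., Hansen, K., and Tan, Z. (2016). Truthful facility assignment with resource augmentation: an exact analysis of serial dictatorship. *WINE*.
- Chen, Y., Kanoria, Y., Kumar, A., and Zhang, W. (2023). Feature-based dynamic matching. *EC*.
- Derman, C., Lieberman, G., and Ross, S. (1972). A sequential stochastic assignment problem. *Management Science*, 18.
- Fakcharoenphol, J., Manurangsi, P., and Vajanopath, P. (2026). $O(1)$-competitive stochastic online metric matching in general metrics. arXiv:2611.39159.
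- Fan, C. and Kang, M. (2026). Constant competitive ratios for stochastic online metric matching. arXiv:2611.40856.
- Gupta, A., Guruganesh, G., Peng, B., and Wajc, D. (2019). Stochastic online metric matching. *ICALP*.
- Harada, T. (2026). Online metric matching with unknown i.i.d. arrivals. arXiv:2611.04275.
- Hartline, J., Kleinberg, R., and Malekian, A. (2011). Bayesian incentive compatibility via matchings. *SODA*.
- Kanoria, Y. (2022). Dynamic spatial matching. *EC*.
- Kesselheim, T., Radke, K., Tönnis, A., and Vöcking, B. (2013). An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. *ESA*.
- Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158.
- Matoušek, J. (1999). *Geometric Discrepancy*. Springer.
- Naor, A., Peres, Y., Schramm, O., and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134.
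- Ndiaye, E. (2025). Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146.
- Papadimitriou, C., Pollner, T., Saberi, A., and Wajc, D. (2021). Online stochastic max-weight bipartite matching: beyond prophet inequalities. *EC*.
- Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 24.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Yang, M. and Yu, S. H. (2026). Online metric matching: beyond the worst case.

## A Proofs

### A.1 Proof of Lemma 1

The measure $\mu_{k+1}$ is the average of its $k+1$ leave-one-out empirical measures, so convexity gives $a_{k+1}\le a_k$. Since $\mathbb E\mu_n=\mu$, convexity also gives $W(\mu,\sigma)\le b$.

Match $n$ requests optimally to the servers, and independently select $k$ of the pairs uniformly at random. The selected requests form an independent sample from $\mu$, and the selected servers form a uniform $k$-subset. The average cost of a selected pair has expectation $b^p$. The triangle inequality gives the last claim. ∎

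### A.2 Proof of Proposition 2

We show at the same time, by induction, that $(J_1,\dots,J_t)$ is independent of $\mu_t$.

Suppose $J_{<t}$ is independent of $\mu_{t-1}$, which is vacuous for $t=1$. The request $X_t$ is independent of the pair $(J_{<t},\mu_{t-1})$. Hence $J_{<t}$ is independent of $(\mu_{t-1},X_t)$, and therefore of $(\mu_t,X_t)$.

By exchangeability, $X_t$ has law $\mu_t$ given $\mu_t$. It thus has the same law given $(J_{<t},\mu_t)$. This conditioning fixes $P_t$, so $(X_t,J_t)$ has conditional law $P_t$. The conditional law of $J_t$ is then $\nu_t$, which depends on $J_{<t}$ alone. This completes the induction. Optimality of $P_t$ was not used. ∎

### A.3 Proof of Proposition 3

By Proposition 2, the servers are used in a uniformly random order. The free servers at time $t$ therefore have the law defining $\sigma_{n+1-t}$. The same proposition and Lemma 1 give

$$
\|d(X_t,S_t)\|=\|W(\mu_t,\sigma_{n+1-t})\|\le a_t+a_{n+1-t}+b .
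$$

Apply Minkowski's inequality to the sum over $t$. ∎

### A.4 Proof of Lemma 4

Fix $2k$ points $x_i^\pm$ with empirical measure $\mu_{2k}$, and an optimal plan from $\mu_{2k}$ to $\mu$. Its conditional laws $\lambda_i^\pm$ form a $k$-splitting. Let $m_\varepsilon=k^{-1}\sum_i\delta_{x_i^{\varepsilon_i}}$. Sending each retained point to its conditional law gives

$$
\mathbb E_\varepsilon W^p(m_\varepsilon,\lambda_\varepsilon)\le\frac1{2k}\sum_{i,\pm}\int d(x_i^\pm,y)^p\,\lambda_i^\pm(dy)=W^p(\mu_{2k},\mu).
$$

Consequently $(\mathbb E_\varepsilon W^p(m_\varepsilon,\mu))^{1/p}\le W(\mu_{2k},\mu)+h_k$. Now draw the points independently from $\mu$. Then $m_\varepsilon$ is distributed as $\mu_k$, and taking norms proves the claim. ∎

### A.5 Proof of Lemma 5

Fix a $k$-splitting and write $\Delta_\varepsilon=\lambda_\varepsilon-\mu$, so that $\Delta_{-\varepsilon}=-\Delta_\varepsilon$.

**Step 1: tilting the requests.** Given the block, draw marks $(I_t,\eta_t)\in[k]\times\{\pm1\}$ independently, giving $(i,\eta)$ the probability $\frac1{2k}\frac{d\lambda_i^\eta}{d\mu}(X_t)$. The triples $(I_t,\eta_t,X_t)$ are then i.i.d. and independent of $F$. Each mark is uniform, and given the marks, $X_t$ has law $\lambda_{I_t}^{\eta_t}$. Put

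$$
D_i=\sum_{t:I_t=i}\eta_t,\qquad\varepsilon_i=\operatorname{sign}D_i,
$$

where an independent fair coin decides the sign if $D_i=0$.

Flipping coin $i$ and all the $\eta_t$ with $I_t=i$ preserves the joint law of the marks and coins. It flips $\varepsilon_i$ and fixes every pair $(I_t,\eta_t\varepsilon_{I_t})$. Hence $\varepsilon$ is uniform and independent of these pairs.

By symmetry in $i$, the index $I_t$ is independent of $\eta_t\varepsilon_{I_t}$. The mean $\tau$ of the latter does not depend on $t$. It follows that, given $\varepsilon$, every $X_t$ has the law

$$
\mu^\varepsilon=\tfrac{1+\tau}2\lambda_\varepsilon+\tfrac{1-\tau}2\lambda_{-\varepsilon}=\mu+\tau\Delta_\varepsilon\le2\mu .
$$

Since $\sum_t\eta_t\varepsilon_{I_t}=\sum_i|D_i|$, we have $\tau=\mathbb E|D_1|/r$. Also $\mathbb ED_1^2=r$ and $\mathbb ED_1^4\le r+3r^2\le4r^2$. Hölder's inequality gives

$$
\mathbb E|D_1|\ge\frac{(\mathbb ED_1^2)^{3/2}}{(\mathbb ED_1^4)^{1/2}}\ge\frac{\sqrt r}2,\qquad\text{so}\qquad\tau\ge\frac1{2\sqrt r}. \tag{6}
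$$

**Step 2: couplings with a common marginal.** Define

$$
\pi_\varepsilon=\frac1K\sum_{t=1}^K\operatorname{Law}\big((X_t,S_t)\mid\varepsilon\big).
$$

Its first marginal is $\mu^\varepsilon$. Its second marginal is $\gamma=\mathbb E\bar F$ for every $\varepsilon$, because $F$ is independent of $\varepsilon$.

Let $v_\varepsilon(x)$ be the mean of $d(x,s)$ under $\pi_\varepsilon$ given $x$. All the pairs $(X_t,\varepsilon)$ have the same law, so

$$
v_\varepsilon(x)=\frac1K\sum_{t=1}^K\mathbb E\big[d(X_t,S_t)\mid X_t=x,\ \varepsilon\big].
$$

In $L^p$ of that common law, the $t$-th summand has norm at most $\ell_t$. Therefore

$$
\mathbb E\int d^p\,d\pi_\varepsilon=U^p,\qquad\mathbb E\int v_\varepsilon^p\,d\mu^\varepsilon\le H^p. \tag{7}
$$

**Step 3: a chain of small moves.** Let $L=\lceil1/\tau\rceil$ and $w=1/(4L\tau)$. Then $w\le1/4$, and $L\le3\sqrt r$ by (6). For fixed $\varepsilon$, set

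$$
\rho_j=\mu+\frac{L-j}{2L}\Delta_\varepsilon\qquad(0\le j\le L).
$$

These are probability measures with $\rho_j\ge\mu/2$, running from $\rho_0=(\lambda_\varepsilon+\mu)/2$ to $\rho_L=\mu$. We have $\rho_j-\rho_{j+1}=w(\mu^\varepsilon-\mu^{-\varepsilon})$, and hence

$$
\omega_j:=\rho_j-w\mu^\varepsilon=\rho_{j+1}-w\mu^{-\varepsilon}\ \ge\ 0 .
$$

Let $\operatorname{diag}\omega_j$ be the image of $\omega_j$ under $x\mapsto(x,x)$. Given $\varepsilon$, construct a Markov chain $Z_0,Y_0,Z_1,Y_1,\dots,Z_L$ with

$$
(Z_j,Y_j)\sim\operatorname{diag}\omega_j+w\pi_\varepsilon,\qquad
(Z_{j+1},Y_j)\sim\operatorname{diag}\omega_j+w\pi_{-\varepsilon}.
$$

These laws can be glued because they agree on the marginals $Z_j\sim\rho_j$ and $Y_j\sim\omega_j+w\gamma$. The endpoints of the chain couple $\rho_0$ with $\mu$.

Convexity gives $W(\lambda_\varepsilon,\rho_0)\le2^{-1/p}W(\lambda_\varepsilon,\mu)$, and these distances are finite since $\lambda_\varepsilon\le2\mu$. As $1-2^{-1/p}\ge1/(2p)$, the triangle inequality yields $W(\lambda_\varepsilon,\mu)\le2p\,W(\rho_0,\mu)$. Put $A_j=d(Z_j,Y_j)$ and $A_j'=d(Z_{j+1},Y_j)$. Taking norms over both $\varepsilon$ and the chain,

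$$
\|W(\lambda_\varepsilon,\mu)\|\le2p\Big(\Big\|\sum_{j<L}A_j\Big\|+\Big\|\sum_{j<L}A_j'\Big\|\Big). \tag{8}
$$

**Step 4: the length of the chain.** By (7), and because $-\varepsilon$ has the law of $\varepsilon$, we have $\|A_j\|^p=\|A'_j\|^p=wU^p$. So (8) is at most $4pLU\le12p\sqrt r\,U$. This proves the first claim.

Now let $p\le2$. By the Markov property,

$$
V_j:=\mathbb E[A_j\mid\varepsilon,Z_0,Y_0,\dots,Z_j]=q_j(Z_j)\,v_\varepsilon(Z_j),\qquad q_j=\frac{d(w\mu^\varepsilon)}{d\rho_j}\in[0,1].
$$

Since $q_j^p\le q_j$, (7) gives $\|V_j\|^p\le wH^p$, and thus $\|V_j\|\le H/2$. Both $A_j$ and $V_j$ are nonnegative, so

$$
\mathbb E|A_j-V_j|^p\le\mathbb EA_j^p+\mathbb EV_j^p\le2wU^p\le U^p/2 .
$$

For $1\le p\le2$, martingale differences $\xi_j$ satisfy $\mathbb E|\sum\xi_j|^p\le2\sum\mathbb E|\xi_j|^p$ (von Bahr and Esseen, 1965). Applying this to $\xi_j=A_j-V_j$ gives

$$
\Big\|\sum_{j<L}A_j\Big\|\le L^{1/p}U+\frac{LH}2 .
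$$

The reversed chain is also Markov given $\varepsilon$. The same argument, with $\pi_{-\varepsilon}$ and $\rho_{j+1}$ in place of $\pi_\varepsilon$ and $\rho_j$, gives the same bound for $\sum A_j'$. Hence (8) is at most

$$
8L^{1/p}U+4LH\le24\,r^{1/(2p)}U+12\sqrt r\,H .
$$

Take the supremum over splittings. ∎

### A.6 Proof of Proposition 6

The block is a matching between its requests and $F$, so $\|W(\mu_K,\bar F)\|\le U$. Conditioning on $F$ and using convexity gives $\|W(\mu,\bar F)\|\le U$. Thus $a_K\le2U$.

Let $m$ be the largest integer with $2^mk\le K$. By Lemmas 4 and 1,

$$
a_k\le a_{2^{m+1}k}+\sum_{i=0}^mh_{2^ik}\le2U+\sum_{i=0}^mh_{2^ik}.
$$

Apply Lemma 5 to each term, with $r=2^{-i}K/k$. The resulting series are geometric, with ratio $2^{-1/2}$ or, when $p\le2$, ratio $2^{-1/(2p)}\le2^{-1/4}$. This gives (3) and (4). ∎

### A.7 Proof of Theorem 7

The upper bound follows from Proposition 3. Since $\mathrm{OPT}\le\mathrm{VAL}$, it remains to prove $\mathcal A_n\le C\,\mathrm{VAL}$.

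If $p\le3/2$, then (5) gives $\mathcal A_n\le Cb^p\sum_{k\le n}(n/k)^{3/4}\le C\,\mathrm{OPT}$.

Let $3/2\le p\le2$, and fix a policy with cost $V$. Let $\ell_j$ be the norm of the distance at its $j$-th step from the end, with $\ell_j=0$ for $j>n$. Then $V=\sum_j\ell_j^p$. Put $H_K=K^{-1}\sum_{j\le K}\ell_j$.

For $K\le n$, the set of servers available to the last $K$ requests is determined before they arrive. These steps therefore form a block, with $U^p\le V/K$ and $H=H_K$. Raise (4) to the power $p$ and multiply by $k$. Since $(K/k)^{p/2}\le K/k$, we obtain

$$
k\,a_k^p\le C\sqrt{k/K}\;V+C\,KH_K^p\qquad(k\le K\le n). \tag{9}
$$

Let $N=\lfloor\log_2n\rfloor$. For $0\le i\le N$, apply (9) with $k=2^i$ and $K=2^{\lceil(i+N)/2\rceil}$. Then $\sqrt{k/K}\le2^{-(N-i)/4}$, and each value of $K$ is used at most twice. As $a_k$ is nonincreasing,

$$
\mathcal A_n\le\sum_{i=0}^N2^ia_{2^i}^p\le CV+C\sum_{m=0}^N2^mH_{2^m}^p .
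$$

For $2^m\le K<2^{m+1}$ we have $H_{2^m}\le2H_K$. Hardy's inequality then gives

$$
\sum_{m=0}^N2^mH_{2^m}^p\le2^p\sum_{K\ge1}H_K^p\le2^p\Big(\frac p{p-1}\Big)^p\sum_j\ell_j^p\le36\,V .
$$

Thus $\mathcal A_n\le CV$. Take the infimum over policies. ∎

### A.8 Proof of Corollary 8

By (5), $\mathcal A_n\le C_pR_p(n)\,\mathrm{OPT}$. Since $R_p(n)\ge1$, Proposition 3 gives the upper bound.

For the lower bound, (2) shows that it suffices to prove $\mathrm{VAL}\ge c_p\sum_{k\le n}k^{-p/2}$ on the interval.

Suppose $p\le2$. The distance $W(\mu_k,\mu)$ is at least the absolute difference between the two means. The moment inequality used in (6) shows that this has expectation at least $c/\sqrt k$. Hence $a_k\ge c/\sqrt k$, and Theorem 7 applies.

Suppose $p>2$. The series then converges. The last request is independent of the last server, so that match alone costs at least $\min_s\mathbb E|X_n-s|^p=2^{-p}/(p+1)$. ∎

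### A.9 Proof of Theorem 9

Put $n'=n-n_0$. By (5), $a_k\le C_pb$ whenever $n/(2g)\le k\le n$. This covers every $k$ with $n_0<k\le n$, and also $k=n_0$ when $n_0\ge1$. Let $G$ be the realized cost of the first phase. We first show that

$$
\mathbb EG\le C_p\,\mathrm{OPT},\qquad\|W(\bar F,\mu)\|\le C_pb. \tag{10}
$$

Both claims are immediate if $n_0=0$, so assume $n_0\ge1$.

**The first phase.** We use a resource augmentation argument; compare Caragiannis et al. (2016) for $p=1$. Choose $gn_0$ servers uniformly at random. By integrality of the transportation problem, they can be partitioned into sets $Q_1,\dots,Q_{n_0}$ of size $g$ with

$$
T:=\frac1g\sum_{t\le n_0}\sum_{s\in Q_t}d(X_t,s)^p=n_0W^p(\mu_{n_0},\sigma_{gn_0}).
$$

Lemma 1 gives $\mathbb ET\le n_0(2a_{n_0}+b)^p\le C_p\mathrm{OPT}$.

Let $r_t=d(X_t,F)$ and $R=\sum_{t\le n_0}r_t^p$. The servers of $F$ are free throughout the phase, so $d(X_t,S_t)\le r_t$. Hence $G\le R$ and $d(S_t,F)\le2r_t$. Every server outside $F$ is one of these $S_t$, so $\sum_sd(s,F)^p\le2^pR$, where the sum runs over all servers.

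For $s\in Q_t$ we have $r_t\le d(X_t,s)+d(s,F)$. Minkowski's inequality over the pairs $(t,s)$, each with weight $1/g$, gives

$$
R^{1/p}\le T^{1/p}+2g^{-1/p}R^{1/p}\le T^{1/p}+\tfrac23R^{1/p}.
$$

Thus $G\le3^pT$, which proves the first claim of (10).

**The remaining servers.** Let $\theta=n_0/n\le3^{-p}$. Moving each early request to its server shows that $W^p((1-\theta)\bar F+\theta\mu_{n_0},\sigma)\le G/n$. Now pass from $\bar F$ to $\mu$ through the measures $(1-\theta)\bar F+\theta\mu$, $(1-\theta)\bar F+\theta\mu_{n_0}$ and $\sigma$. This gives

$$
W(\bar F,\mu)\le\tfrac13W(\bar F,\mu)+W(\mu,\mu_{n_0})+(G/n)^{1/p}+b .
$$

Rearranging and taking norms proves the second claim of (10).

**The second phase.** By Proposition 2, the labels are independent and uniform, so the simulation has cost exactly $B$. The set $F^0$ is independent of the last $n'$ labels. Conditioning on it and using convexity gives $n'\,\mathbb EW^p(\bar F^0,\sigma)\le B$. For $t>n_0$,

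$$
d(X_t,S_t)\le d(X_t,s_{J_t})+d(s_{J_t},S_t^0)+d(S^0_t,\Gamma(S_t^0)).
$$

We bound each term in the norm $(\mathbb E\sum_{t>n_0}|\cdot|^p)^{1/p}$.

- Since $\|d(X_t,s_{J_t})\|=\|W(\mu_t,\sigma)\|\le a_t+b$, the first term has norm at most $C_p\mathrm{OPT}^{1/p}$.
- The second term has norm at most $B^{1/p}$.
- The third term has norm $(n')^{1/p}\|W(\bar F^0,\bar F)\|$. Passing through $\sigma$ and $\mu$ and using (10), this is at most $B^{1/p}+C_p\mathrm{OPT}^{1/p}$.

Adding the cost of the first phase proves the stated inequality.

**Comparison with the best policy.** An optimal $\mathcal B$ for $\sigma$ solves a finite dynamic program that depends only on the servers. Any policy for $\mu$ can be used on requests with law $\sigma$, by first passing each request independently through an optimal coupling from $\sigma$ to $\mu$. Hence

$$
B^{1/p}\le\mathrm{VAL}^{1/p}+n^{1/p}W(\sigma,\mu)\le\mathrm{VAL}^{1/p}+\mathrm{OPT}^{1/p}.
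$$

Since $\mathrm{OPT}\le\mathrm{VAL}$, the theorem follows. ∎

### A.10 Proof of Corollary 10

Write the items as $s_j=\nabla\varphi(Z_j)$, where the $Z_j$ are independent with law $\mu$. The Bregman divergence

$$
\mathcal D(x,z)=\varphi(x)-\varphi(z)-\langle\nabla\varphi(z),x-z\rangle
$$

lies between $\frac\alpha2|x-z|^2$ and $\frac\beta2|x-z|^2$. Let $J_t$ be the index of the item given to user $t$. Each item is used once, so the terms in $\varphi$ cancel in expectation and

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^n\mathcal D(X_t,Z_{J_t}).
$$

Conditionally on the $Z_j$, any policy is also a policy for servers placed at the $Z_j$. Theorem 7 gives $\mathrm{Reg}\ge c\alpha\mathcal A_n$.

The costs $\frac12|x-s_j|^2$ and $\mathcal D(x,Z_j)$ differ by a function of $x$ plus a function of $j$. They therefore have the same optimal plans. By Proposition 2, re-solving uses the items in an order that is uniform conditionally on the $Z_j$. The points $Z_j$ still free at time $t$ thus form an independent sample from $\mu$ of size $n+1-t$. Comparing $P_t$ with a quadratic optimal plan between $\mu_t$ and this sample gives

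$$
\mathbb E\,\mathcal D(X_t,Z_{J_t})\le\tfrac\beta2\,(a_t+a_{n+1-t})^2 .
$$

Summing over $t$ yields $\mathrm{Reg}\le2\beta\mathcal A_n$. ∎
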